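\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bH}{\boldsymbol{H}}

\title{A One-Step Convergence Proof for CTP-FL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the federated method \texttt{CTP-FL} of \citet{liu2026ctp}, clients
sample gradients on a segment extrapolated from the last server step.
Each update is therefore biased by the one before it. The original
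non-convex analysis handles this feedback by deriving and solving two
coupled inequalities over the whole run. We prove the same theorem from a
single one-round inequality. Adding the squared bias to the objective,
with half the stepsize as its weight, gives a potential that obeys a
descent inequality of the usual form. One then takes an expectation,
completes a square, and telescopes. Under the original assumptions and
stepsizes, both bounds of the main theorem follow with their right-hand
sides divided by three. The same computation gives the
partial-participation bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated methods minimize an average $F=N^{-1}\sum_iF_i$ of client
objectives, usually with several gradient evaluations per communication
round. In \texttt{CTP-FL} \citep{liu2026ctp}, all $N$ clients place their
$K$ evaluations on the segment from the model $\bx^r$ to $\bx^r-h\bv^r$,
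where $\bv^r$ is the last server direction. The average of these
gradients is the new direction $\bv^{r+1}$, and
$\bx^{r+1}=\bx^r-\gamma\bv^{r+1}$. For $L$-smooth objectives, noise
variance $\sigma^2$, initial gap $\Delta$, and $h=\gamma\le1/(4L)$, the
main result of that paper (its Theorem~4.3) is
\begin{equation}
\label{eq:liu}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla F(\bx^r)\|^2
\le\frac{6\Delta}{\gamma R}+\frac{5L\gamma\sigma^2}{NK},
\end{equation}
together with the bound $2\sqrt{30L\Delta\sigma^2/(NKR)}+24L\Delta/R$ for
a tuned stepsize.

\paragraph{Where is the work in the existing proof?}
The conditional mean $\bH^r$ of $\bv^{r+1}$ differs from $\nabla F(\bx^r)$
by a bias of norm at most $Lh\|\bv^r\|/2$. \citet{liu2026ctp} separates
this bias from the gradient by Young's inequality, and so bounds
$\sum_r\E\|\nabla F(\bx^r)\|^2$ in terms of $\sum_r\E\|\bv^r\|^2$. A
second recursion bounds the latter sum in terms of itself and the former.
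Two absorption steps then solve the system.

\paragraph{One potential in place of two recursions.}
The step $\bv^{r+1}$ causes both the curvature error of round $r$ and the
bias of round $r+1$, and both cost a multiple of $\|\bv^{r+1}\|^2$. We pay
for them together by tracking
\begin{equation}
\label{eq:potential}
\Phi_r=F(\bx^r)-\inf F+\frac{\gamma}{2}\|\bH^r-\nabla F(\bx^r)\|^2 .
\end{equation}
The new bias then only enlarges the quadratic coefficient in the descent
inequality. After taking expectations, the terms left over are
\[
-\gamma\langle\nabla F(\bx^r),\bH^r\rangle+\frac\gamma2\|\bH^r\|^2
=\frac\gamma2\|\bH^r-\nabla F(\bx^r)\|^2-\frac\gamma2\|\nabla F(\bx^r)\|^2 .
\]
The first term on the right is already part of $\Phi_r$, and the second is
the desired decrease.

\paragraph{Guarantee and scope.}
The algorithm and its convergence rate are due to \citet{liu2026ctp}, and
the form of \eqref{eq:potential} is adapted from the analysis of PAGE
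\citep{li2021page,li2021note}. This note contributes:
\begin{itemize}
\item A self-contained proof of \eqref{eq:liu} and the tuned rate that
needs no Young's inequality, no recursion for the directions, and no
absorption or re-indexing of sums.
\item At no extra cost, smaller constants and the wider parameter range
$L\gamma+L^2h^2/4\le1$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Biased and delayed gradients.}
Telescoping the descent inequality is the standard analysis of non-convex
SGD \citep{ghadimi2013}. Completing the square between the gradient and
the mean direction is also standard for biased updates.
\citet{ajalloeian2020} treat biases bounded in terms of the current
gradient, and point out that dependence on past gradients falls outside
their assumption. \citet[Theorem~1]{lian2015} treat gradients taken at
past iterates, with a stepsize condition and a bound of the same shape as
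ours. Their theorem does not cover extrapolated points, but their method
can be adapted to them: keep the negative squared mean direction, split
the earlier steps into mean and noise, sum over rounds, and regroup the
sums so that terms from different rounds cancel. The potential
\eqref{eq:potential} uses the same slack in the descent inequality, but
no earlier step appears in the computation.

\paragraph{Potentials with an error term.}
The closest argument is that for PAGE \citep{li2021page,li2021note}, whose
potential is the objective gap plus a multiple of the squared
\emph{realized} error of the gradient estimator. That error includes the
sampling noise, so the online bound has a variance term that does not
shrink with the stepsize. We put only the error of the \emph{conditional
mean} in the potential. The variance then keeps the factor $L\gamma$
required in \eqref{eq:liu}.

\paragraph{Extrapolation from the past.}
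Using the previous direction to choose the next query point goes back to
\citet{popov1980}; see also \citet{gidel2019}. For non-convex
minimization, \citet[Theorem~3]{xu2019} analyze a mini-batch version,
again with a variance term that does not shrink with the stepsize.
\citet[Theorem~4.4]{lin2020} analyze a distributed version with Nesterov
momentum, in which the permitted extrapolation vanishes when the momentum
is zero. Neither statement contains \eqref{eq:liu}. Our proofs invoke none
of the results in this section.

\section{The Algorithm}
\label{sec:algorithm}

\subsection{Problem Setup}

Let $F=N^{-1}\sum_{i=1}^NF_i$ on $\mathbb R^d$, with
$F_*=\inf F>-\infty$. Client $i$ can draw stochastic gradients
$g_i(\bx;\xi)$ of $F_i$. Fix a starting point $\bx^0$ and a number of
rounds $R\ge1$, and put $\Delta=F(\bx^0)-F_*$.

\subsection{The CTP-FL Update}

The parameters are a stepsize $\gamma>0$, a span $h\ge0$, and a number
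$K\ge1$ of queries. Let $t_0=0$ and $t_k=kh/(K-1)$ for $1\le k\le K-1$.
Starting from $\bv^0=\boldsymbol0$, the method of \citet{liu2026ctp} is
\begin{equation}
\label{eq:update}
\bz_k^r=\bx^r-t_k\bv^r,\qquad
\bv^{r+1}=\frac1{NK}\sum_{i=1}^N\sum_{k=0}^{K-1}g_i(\bz_k^r;\xi_{i,k}^r),
\qquad
\bx^{r+1}=\bx^r-\gamma\bv^{r+1}.
\end{equation}
We write $\E_r$ for expectation conditional on everything before round
$r$. That history determines $\bx^r$, $\bv^r$, the query points, and the
path average
\[
\bH^r=\frac1K\sum_{k=0}^{K-1}\nabla F(\bz_k^r).
\]
The formulas for $\bz_k^r$ and $\bH^r$ are also used at $r=R$, where
nothing is sampled.

\section{Theoretical Analysis}
\label{sec:analysis}

The hypotheses are those of \citet{liu2026ctp}. In particular, the client
gradients may be unbounded and arbitrarily dissimilar.

\begin{assumption}[Smoothness]
\label{ass:smooth}
Every $\nabla F_i$ is $L$-Lipschitz, where $L>0$.
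\end{assumption}

\begin{assumption}[Stochastic gradients]
\label{ass:noise}
For all $i$ and $\bx$, the error $g_i(\bx;\xi)-\nabla F_i(\bx)$ has mean
zero and second moment at most $\sigma^2$. Given the history, the samples
$\xi_{i,k}^r$ of round $r$ are fresh and mutually independent.
\end{assumption}

\begin{theorem}[Full participation]
\label{thm:full}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, and suppose
that $c:=L\gamma+L^2h^2/4\le1$. Then the iterates \eqref{eq:update}
satisfy
\begin{equation}
\label{eq:main}
\boxed{\;
G_R:=\frac1R\sum_{r=0}^{R-1}\E\|\nabla F(\bx^r)\|^2
\le\frac{2\Delta}{\gamma R}+\frac{c\,\sigma^2}{NK}.\;}
\end{equation}
In particular, every choice $h=\gamma\le1/(4L)$ gives
\begin{equation}
\label{eq:third}
G_R\le\frac13\left(\frac{6\Delta}{\gamma R}+\frac{5L\gamma\sigma^2}{NK}\right).
\end{equation}
If $\Delta>0$ and $h=\gamma=(4L+q)^{-1}$ with
$q=\sqrt{5L\sigma^2R/(6\Delta NK)}$, then
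\begin{equation}
\label{eq:tuned}
G_R\le\frac13\left(2\sqrt{\frac{30L\Delta\sigma^2}{NKR}}+\frac{24L\Delta}{R}\right).
\end{equation}
\end{theorem}

The expressions in parentheses are the two bounds of
\citet[Theorem~4.3]{liu2026ctp}, at the same stepsizes. At $h=0$,
\eqref{eq:main} is the usual mini-batch SGD bound for $\gamma\le1/L$. For
$\gamma\le1/(2L)$, any span $h\le2\sqrt{\gamma/L}$ at most doubles its
noise term. Appendix~\ref{app:proofs} contains the proof.

\paragraph{Partial participation.}
Suppose instead that round $r$ averages over a uniformly random set
$\mathcal S_r$ of $S$ clients, $1\le S<N$, chosen independently of the
history and the mini-batches. Thus
$\bv^{r+1}=(SK)^{-1}\sum_{i\in\mathcal S_r}\sum_kg_i(\bz_k^r;\xi_{i,k}^r)$.
As in \citet{liu2026ctp}, put
\[
\bH_i^r=\frac1K\sum_{k=0}^{K-1}\nabla F_i(\bz_k^r),\qquad
D_r=\frac1N\sum_{i=1}^N\|\bH_i^r-\bH^r\|^2,\qquad
\rho_S=\frac{N-S}{S(N-1)}.
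\]

\begin{theorem}[Partial participation]
\label{thm:partial}
If Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold and $c\le1$, the
sampled method satisfies
\begin{equation}
\label{eq:partial}
\boxed{\;
G_R\le\frac{2\Delta}{\gamma R}+\frac{c\,\sigma^2}{SK}
+\frac{c\,\rho_S}{R}\sum_{r=0}^{R-1}\E[D_r].\;}
\end{equation}
\end{theorem}

For $h=\gamma\le1/(4L)$ this implies Theorem~4.4 of \citet{liu2026ctp},
which has $6$ and $5L\gamma$ in place of $2$ and $c$. Like that result, it
depends on heterogeneity through $D_r$.

\section{Conclusion}

Once the squared bias is counted as part of the objective,
\texttt{CTP-FL} can be analyzed one round at a time. The theorem contains
the convergence of mini-batch SGD as the case $K=1$. Our proof adds only
two things to the standard proof of that case: a Lipschitz estimate for
the bias and a completed square.

\appendix

\section{Convergence Analysis}
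\label{app:proofs}

The average $\nabla F$ is $L$-Lipschitz. Integrating it along a segment
gives the descent inequality
\begin{equation}
\label{eq:descent}
F(\by)\le F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2 .
\end{equation}
We also need two immediate consequences of the assumptions, which are the
starting point of \citet{liu2026ctp} as well.

\begin{lemma}[Bias and moments]
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, the iterates
\eqref{eq:update} satisfy
\begin{gather}
\|\bH^r-\nabla F(\bx^r)\|\le\frac{Lh}{2}\|\bv^r\|,
\label{eq:bias}\\
\E_r\bv^{r+1}=\bH^r,\qquad
\E_r\|\bv^{r+1}\|^2\le\|\bH^r\|^2+\frac{\sigma^2}{NK}.
\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
We have $\|\nabla F(\bz_k^r)-\nabla F(\bx^r)\|\le Lt_k\|\bv^r\|$, and the
$t_k$ average to at most $h/2$. This gives \eqref{eq:bias}. Given the
history, $\bv^{r+1}-\bH^r$ is the average of the $NK$ independent centered
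errors $g_i(\bz_k^r;\xi_{i,k}^r)-\nabla F_i(\bz_k^r)$, each with second
moment at most $\sigma^2$. This gives \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $\Phi_r=F(\bx^r)-F_*+\frac\gamma2\|\bH^r-\nabla F(\bx^r)\|^2\ge0$.
Since $\bv^0=\boldsymbol0$, we have $\Phi_0=\Delta$. By \eqref{eq:descent},
and by \eqref{eq:bias} at index $r+1$,
\[
\Phi_{r+1}\le F(\bx^r)-F_*-\gamma\langle\nabla F(\bx^r),\bv^{r+1}\rangle
+\frac{\gamma c}{2}\|\bv^{r+1}\|^2 .
\]
Apply $\E_r$, use \eqref{eq:moments} and $c\le1$, and complete the square:
\begin{align}
\E_r\Phi_{r+1}
&\le F(\bx^r)-F_*-\gamma\langle\nabla F(\bx^r),\bH^r\rangle
+\frac\gamma2\|\bH^r\|^2+\frac{\gamma c}{2}\,\frac{\sigma^2}{NK}\notag\\
&=\Phi_r-\frac\gamma2\|\nabla F(\bx^r)\|^2
+\frac{\gamma c}{2}\,\frac{\sigma^2}{NK}.
\label{eq:onestep}
\end{align}
Take total expectations, which are finite by induction, and sum over
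$r<R$. As $\Phi_R\ge0$, dividing by $\gamma R/2$ gives \eqref{eq:main}.

The two special cases are substitutions. If $h=\gamma\le1/(4L)$, then
$c\le\frac{17}{16}L\gamma\le\frac53L\gamma<1$, which gives
\eqref{eq:third}. If $\gamma=(4L+q)^{-1}$, then $\gamma\le1/(4L)$ and
$\gamma q\le1$, so the expression in parentheses in \eqref{eq:third} is
\[
\frac{6\Delta}{R}\left(\frac1\gamma+\gamma q^2\right)
\le\frac{6\Delta}{R}(4L+2q)
=\frac{24L\Delta}{R}+2\sqrt{\frac{30L\Delta\sigma^2}{NKR}}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Only the variance in \eqref{eq:moments} changes. The vectors
$\ba_i=\bH_i^r-\bH^r$ sum to zero, so
$\sum_{i\ne j}\langle\ba_i,\ba_j\rangle=-\sum_i\|\ba_i\|^2=-ND_r$. Their
sample average $\bar{\ba}=S^{-1}\sum_{i\in\mathcal S_r}\ba_i$ therefore has
$\E_r\bar{\ba}=\boldsymbol0$ and
\[
\E_r\|\bar{\ba}\|^2
=\frac1{S^2}\left(\frac SN-\frac{S(S-1)}{N(N-1)}\right)ND_r=\rho_SD_r .
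\]
Given the history and $\mathcal S_r$, the vector
$\bv^{r+1}-\bH^r-\bar{\ba}$ is an average of $SK$ independent centered
errors, each with second moment at most $\sigma^2$. Hence
\eqref{eq:moments}, and with it \eqref{eq:onestep}, holds with
$\sigma^2/(SK)+\rho_SD_r$ in place of $\sigma^2/(NK)$. We may assume that
$\E[D_r]<\infty$ for all $r<R$, since otherwise there is nothing to prove.
Taking expectations and summing gives \eqref{eq:partial}.
\end{proof}

\end{document}
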